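# Envy-Freeness and Pareto Optimality Under Matroid Constraints, Up to One Good per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of indivisible goods among agents with nonnegative additive valuations, when each bundle must be independent in a matroid and goods may remain unallocated. Maximum Nash social welfare is Pareto optimal (PO) in this setting, but it is only $1/2$-envy-free up to one good ($1/2$-EF1), even if all goods are small. We show that this constant factor can be traded for one good per agent, for all matroids and any number of agents.

There are an ex-ante envy-free, PO lottery and a deterministic allocation in which every agent, given one more good, is at least as well off as in the lottery and is EF1 toward everyone. If each agent may hold one good that others also hold, the marginals of the lottery can be implemented exactly, with every outcome envy-free up to adding one good and removing one. Exact EF1 is compatible with fractional Pareto optimality on the goods that remain after at most one good per agent is set aside. These results are existential, and they extend to gross substitutes valuations.

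The one-good exceptions cannot be removed, and the first result fails for 3-extendible systems. Finally, computing an allocation that is exactly PO and $\alpha$-EF1 is NP-hard for every fixed $\alpha\in(0,1/2]$, already for a partition matroid of rank two.

## 1 Introduction

Fair division asks for allocations that are both fair and efficient. For additive valuations without constraints, one rule achieves both: an allocation of maximum Nash social welfare (Max-NSW) is EF1 and PO [10]. In applications such as course allocation, however, only certain bundles are feasible, and matroids are the standard model for such restrictions. Suksompong [29] asked whether EF1 and PO remain compatible under matroid constraints.

Wang, Chen and Nong [31], and also Cookson, Ebadian and Shah [12], proved that Max-NSW is $1/2$-EF1 and PO under any matroid constraint, and that $1/2$ is tight for this rule. The loss is not caused by indivisibility. In their tight examples every good is a negligible part of a bundle, and an agent still values another bundle at almost twice her own.

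Lotteries suffer no such loss, since a pseudo-market yields one that is envy-free and PO in expectation [19,22]. But its outcomes can be very unfair. Under matroid constraints, moving between two efficient allocations may require exchanging goods along an arbitrarily long cycle. So the question is how much of the lottery's fairness and efficiency survives in a single allocation. We show that all of it survives, up to one good per agent.

### 1.1 Our Contribution

Valuations are additive and nonnegative unless stated otherwise. Agents may have different matroids, and allocations may be incomplete. A *near-allocation* is a tuple of feasible bundles that become disjoint when at most one good is deleted from each. The notion $\mathrm{EF}^1_1$ requires envy to vanish after adding one good to the envious agent's bundle and removing one from the envied bundle [4].

**Matroid Constraints (Section 3).** Our main result, Theorem 3, gives an ex-ante envy-free and PO lottery with two properties.

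- Some EF1 near-allocation is at least as good as the lottery for every agent. Deleting the overlaps leaves an $\mathrm{EF}^1_1$ allocation in which each agent is within one good of her expected utility.
- The marginals of the lottery are realized exactly by a distribution over $\mathrm{EF}^1_1$ near-allocations.

If no good is worth more than a $\delta$ fraction of an agent's maximin share, the allocation is $(1-\delta)$-EF1 and gives every agent a $1-\delta$ fraction of her utility in the PO lottery (Corollary 1).

Behind this is a decomposition theorem (Theorem 2). The marginals of *any* lottery can be realized exactly by near-allocations in which each agent's utility is within one good of its mean, from above and from below.

The same method gives an exactly EF1 allocation that is fractionally PO once at most one good per agent is set aside (Theorem 4). None of the one-good exceptions can be dropped (Lemma 3).

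Wang et al. [31] also ask for efficient algorithms that find approximately EF1 and PO allocations. For exact PO there are none, with any constant ratio, unless P = NP (Theorem 1).

**Beyond Matroid Constraints (Section 4).** Theorems 3 and 4 hold for all monotone gross substitutes valuations. Under 3-extendible systems, the error in Theorem 3 can be linear in the number of goods.

**Table 1.** Existence guarantees for additive valuations under arbitrary matroid constraints.

| Outcome | Fairness | Efficiency | Source |
|---|---|---|---|
| allocation | $1/2$-EF1 | PO | [12,31] |
| allocation | $\mathrm{EF}^1_1$ | each agent within one good of a PO lottery | Theorem 3 |
| near-allocation | EF1 | weakly dominates a PO lottery | Theorem 3 |
| random near-allocation | ex-ante envy-free, ex-post $\mathrm{EF}^1_1$ | same expected utilities as a PO lottery | Theorem 3 |
| allocation | EF1 | fractionally PO after setting aside at most $n$ goods | Theorem 4 |

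### 1.2 Related Work

EF1 alone is achievable under partition matroids [7], and under all matroids for identical additive valuations [6]. See [13] for recent progress on complete allocations. For partition matroids, Shoshan et al. [28] combine EF1 with PO for two agents. Igarashi and Meunier [23] treat $n$ agents and $k$ categories. They find a PO allocation in which any agent can be made envy-free by reallocating at most $\min\{k+1,n\}(n-1)$ items. We relax exact PO, and in return our error is independent of $n$ and holds for all matroids. Barman and Suzuki [5] obtain EF1 with half of the optimal Nash welfare for subadditive valuations. For submodular valuations, EF1 and PO can be incompatible [24].

Without constraints, Barman and Krishnamurthy [4] round market equilibria to $\mathrm{EF}^1_1$ and PO allocations, and Aziz et al. [3] do so while preserving marginals. Cookson et al. [12] extend this to goods with copies, a special partition matroid. Theorem 3 is the counterpart for arbitrary matroids. The approximate equilibria of Budish [8] and of Nguyen and Vohra [25] allow more general preferences, but their total excess demand can grow with the number of goods.

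Theorem 2 is an analogue of the rounding of Shmoys and Tardos [27] and of the utility guarantee of Budish et al. [9]. Those results rely on bipartite or laminar structure. For matroid intersection, Chekuri et al. [11] obtain Chernoff-type bounds after scaling down the marginals. Fair representation of groups in matchings and matroid intersection is studied in [1,2] and in the recent preprint [32]. What we claim as new in Theorem 2 is a two-sided bound of one good together with exact marginals.

Our proofs use a fixed point over welfare weights and a generic perturbation, as in [23]. The aim of charging each defect to a different agent was suggested by the path-splitting theorem of Alishahi and Meunier [2].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $M$ a set of $m$ goods. Agent $i$ has a family $\mathcal F_i\subseteq 2^M$ of feasible bundles and values $v_i(g)\ge 0$. For $S\in\mathcal F_i$ we put $v_i(S)=\sum_{g\in S}v_i(g)$. For any other $S$, $v_i(S)$ is the value of its best feasible subset. Thus $v_i$ is monotone and subadditive. We identify sets with their 0/1 vectors, and write $p(S)=\sum_{g\in S}p_g$ for a vector $p$.

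### 2.1 Matroids and Swap Polytopes

An *independence system* is a nonempty family closed under taking subsets. It is a *matroid* if, for any members $C,D$ with $|C|<|D|$, some $g\in D\setminus C$ can be added to $C$ within the family. Until Section 4, every $\mathcal F_i$ is a matroid.

**Definition 1 (Swap Polytope).** Sets $S,T$ are *neighbours* if $|S\setminus T|\le1$ and $|T\setminus S|\le 1$. We allow $S=T$. A *swap polytope* is the convex hull of a nonempty family of sets such that the two ends of every edge are neighbours.

Faces of swap polytopes are swap polytopes. Swap polytopes are exactly the integral generalized polymatroids in the unit cube [16]. We use two known facts.

**Lemma 1 ([14,15,26]).**

1. The convex hull of the independent sets of a matroid is a swap polytope.
2. If $P_1,\dots,P_n\subseteq\mathbb R^M$ are swap polytopes, then every vertex of $\{x\in\prod_iP_i:\sum_i x_{ig}\le 1\text{ for all }g\}$ is a 0/1 vector.

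Let $\operatorname{supp}G$ be the set of coordinates that are positive somewhere on $G$.

**Lemma 2.** If $F$ is a nonempty face of a swap polytope $G$, then
$$\dim G\ge\dim F+|\operatorname{supp}G\setminus\operatorname{supp}F|.$$

*Proof.* Let $J=\operatorname{supp}G\setminus\operatorname{supp}F$, and let $S$ be a vertex of $F$. The edge directions at $S$ generate a cone containing $G-S$. So for each $g\in J$, some edge at $S$ adds $g$. That edge adds nothing else, and it removes at most one element of $S$, which lies outside $J$. Its direction therefore projects to the unit vector of $g$ in $\mathbb R^J$. Hence the projection to $\mathbb R^J$ maps the direction space of $G$ onto $\mathbb R^J$, while it vanishes on the direction space of $F$. ∎

### 2.2 Fairness and Efficiency Criteria

A *profile* is a tuple $B=(B_1,\dots,B_n)$ with $B_i\in\mathcal F_i$. It is an *allocation* if its bundles are pairwise disjoint.

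**Definition 2 (Near-Allocation).** A profile $B$ is a *near-allocation* if there are sets $Z_i$ with $|Z_i|\le 1$ such that the sets $B_i\setminus Z_i$ are pairwise disjoint. We say that agent $i$ *borrows* $Z_i$.

**Definition 3 (EF1 and $\mathrm{EF}^1_1$).** A profile $B$ is *$\alpha$-EF1* if for all $i,j$ there is a set $Y$ with $|Y|\le1$ and $v_i(B_i)\ge\alpha\, v_i(B_j\setminus Y)$. EF1 means $\alpha=1$. The profile is $\mathrm{EF}^1_1$ if for all $i,j$ there are sets $Y,Z$ of size at most one with $v_i(B_i\cup Z)\ge v_i(B_j\setminus Y)$.

Under a common matroid, this is the usual notion of $\alpha$-EF1.

A *lottery* is a distribution over allocations. The *marginals* of a random profile $B$ are $x_{ig}=\Pr[g\in B_i]$. A random profile is *ex-ante envy-free* if $\mathbb E\,v_i(B_i)\ge\mathbb E\,v_i(B_j)$ for all $i,j$.

**Definition 4 (PO).** One utility vector *dominates* another if it is at least as large in every coordinate and larger in some. An allocation is *PO* if no allocation dominates it, and *fractionally PO* (fPO) if no lottery dominates it in expectation. A lottery is PO if no lottery dominates it in expectation.

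The *maximin share* $\mu_i$ is the maximum of $\min_jv_i(T_j)$ over partitions $(T_1,\dots,T_n)$ of $M$. We write $\mathrm{NSW}^*$ for the maximum of $\prod_iv_i(A_i)$ over allocations $A$.

## 3 Matroid Constraints

### 3.1 Two Obstacles to Exact Efficiency

We begin with negative results. The first realizes the familiar even-cycle obstruction (see, e.g., [6, Section 2]) inside a single matroid.

**Lemma 3.** For each $k\ge2$ there is an instance with two agents, a common graphic matroid on $4k$ goods, and values at most 4, with the following property. In every outcome of every PO lottery, one agent has utility $2k$ and values the other bundle at $4k$. In particular, for $k\ge5$ no fPO allocation is $\mathrm{EF}^1_1$.

*Proof.* The goods are the edges of a wheel with spokes $s_1,\dots,s_{2k}$ and rim edges $r_1,\dots,r_{2k}$. Here $s_t,r_t,s_{t+1}$ form a triangle, with indices modulo $2k$. Feasible bundles are forests. Both agents value odd spokes at 4 and even spokes at 1. Agent 1 values odd rim edges at 1, agent 2 values even rim edges at 1, and all other values are 0.

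The total utility is at most $7k$. To reach $7k$, each rim edge must go to the agent who values it, and all spokes must be allocated. Agent 1 then has at most one spoke from each pair $\{s_{2t-1},s_{2t}\}$, and agent 2 has at most one from each pair $\{s_{2t},s_{2t+1}\}$. As there are $2k$ spokes, all these bounds are tight, so the spokes alternate between the agents. This leaves two allocations, with utilities $(5k,2k)$ and $(2k,5k)$. In each, the poorer agent values the other bundle at $4k$.

A forest has at most $2k$ edges, so no agent can exceed $5k$. Hence any lottery with expected total below $7k$ is dominated by a mixture of these two allocations. ∎

One can retreat from fPO to PO, where a $1/2$-EF1 allocation always exists [12,31]. But then no constant ratio is attainable efficiently.

**Theorem 1.** Fix $\alpha\in(0,1/2]$. Unless P = NP, no polynomial-time algorithm always returns an $\alpha$-EF1 and PO allocation. This holds for a common partition matroid with two categories of capacity one, and values in $\{0,1,\lceil3/\alpha\rceil\}$.

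*Proof.* Take a 3-SAT formula. As in [30], replace each occurrence of a variable by a new variable, and tie the copies of each original variable together by a cycle of implications. Put the original clauses in class 1 and the implications in class 2. The new formula is equisatisfiable, and each literal occurs at most once in each class.

The two categories correspond to the two classes. For a clause of class $t$ with $k$ literals, create $k-1$ goods in category $t$. These are the *$t$-goods* of each of its literals. A literal that does not occur in class $t$ receives one private $t$-good in category $t$.

Let $L=\lceil 3/\alpha\rceil$. For each variable $z$, create agents $a_z,b_z$ and two *large* goods, one in each category, each worth $L$ to these two agents. Agent $a_z$ has value 1 for the 1-goods of $z$ and the 2-goods of $\neg z$. Agent $b_z$ has value 1 for the 2-goods of $z$ and the 1-goods of $\neg z$. All other values are 0.

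All agents have utility $L+1$ exactly when, for every $z$, agents $a_z$ and $b_z$ each hold one of their large goods and a good of value 1 from the other category. In that case they hold a 1-good and a 2-good of the same literal, either $z$ or $\neg z$. Declare that literal false. A clause with $k$ literals has $k-1$ goods, so it contains a true literal. Conversely, a satisfying assignment gives such an allocation.

Now let $A$ be $\alpha$-EF1 and PO. No agent holds both of her large goods, since her partner would then have utility at most $2<\alpha L$. So all utilities in $A$ are at most $L+1$. By PO, they all equal $L+1$ if and only if the formula is satisfiable. ∎

### 3.2 A Market with Reserved Goods

Our positive results come from a market in which holding any positive fraction of a good reserves all of it. We apply it twice, so we describe it abstractly. It consists of:

- pairwise disjoint finite sets $E_1,\dots,E_n$, nonempty families $\mathcal S_i\subseteq2^{E_i}$, and functions $f_i,a_i:\mathcal S_i\to\mathbb R$;
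- a family $R$ of pairwise disjoint subsets of $E=\bigcup_iE_i$, called *resources*;
- an interval $W=[w^-,w^+]$, and continuous functions $h_i(p,x_i)$ on $\mathbb R^R\times\operatorname{conv}\mathcal S_i$ that are affine in $p$ for each fixed $x_i$.

Given prices $p\in\mathbb R^R_{\ge0}$, an element costs the price of its resource, and it is free if it belongs to none. Write $p(S)$ for the total cost of $S$. At weight $w_i\in W$, the *payoff* of $S\in\mathcal S_i$ is
$$f_i(S)+w_i\,a_i(S)-p(S).$$
A set of maximum payoff is *demanded*. We make two assumptions.

**(M1)** For all $w_i\in W$ and $c\in\mathbb R^{E_i}$, the convex hull of the maximizers of $f_i(S)+w_ia_i(S)+c(S)$ is a swap polytope.

**(M2)** There is $K>0$ such that, for all $w_i\in W$ and $p\in[0,K]^R$, any set meeting a resource of price $K$ has payoff at least 1 below the maximum.

**Lemma 4.** There are prices $p\ge0$, weights $w\in W^n$, neighbouring demanded sets $S_i,T_i\in\mathcal S_i$, and points $x_i\in\operatorname{conv}\{S_i,T_i\}$ such that:

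1. every resource $r$ contains at most one element of $\bigcup_i(S_i\cup T_i)$, and exactly one if $p_r>0$;
2. $h_i(p,x_i)>0$ implies $w_i=w^+$, and $h_i(p,x_i)<0$ implies $w_i=w^-$.

The idea is to let a price be positive only if the resource has a second bidder. Each second bidder creates a tie. These ties use up all the freedom in the prices, which leaves one degree of freedom for each agent.

*Proof.* We perturb the market by adding $c(S)$ to the payoffs and $d_i$ to $h_i$, where $c\in\mathbb R^E$, $\|c\|_1<1/2$ and $d\in\mathbb R^n$. The pair $(c,d)$ is chosen outside a finite union of proper affine subspaces. These depend only on the market and are specified in Step 3.

*Step 1: a fixed point.* Let $D_i(w_i,p)$ be the convex hull of the sets demanded in the perturbed market. Fix $\varepsilon\in(0,1)$. On $\prod_i\operatorname{conv}\mathcal S_i\times W^n\times[0,K]^R$, consider the conditions
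$$x_i\in D_i(w_i,p),\qquad w_i\in\arg\max_{t\in W}\ t\,\big(h_i(p,x_i)+d_i\big),$$
$$p_r\in\arg\max_{t\in[0,K]}\ t\Big(\sum_{e\in r}\min\{x_e,\varepsilon\}-\tfrac32\varepsilon\Big).$$
The right-hand sides have nonempty convex values and closed graphs. Kakutani's theorem gives a solution $(x^\varepsilon,w^\varepsilon,p^\varepsilon)$.

If the sum for $r$ exceeded $\frac32\varepsilon$, then $p^\varepsilon_r=K$. By (M2) and $\|c\|_1<1/2$, no demanded set would meet $r$, a contradiction. Hence
$$\sum_{e\in r}\min\{x^\varepsilon_e,\varepsilon\}\le\tfrac32\varepsilon,\quad\text{with equality if }p_r^\varepsilon>0.\tag{1}$$

*Step 2: a lower bound on the number of ties.* Let $\varepsilon\to0$ along a sequence on which the solutions converge to some $(x,w,p)$, and on which
$$G_i=D_i(w_i^\varepsilon,p^\varepsilon)\qquad\text{and}\qquad Q=\{r:p_r^\varepsilon>0\}$$
are constant. In the limit, the vertices of $G_i$ are still demanded, $p$ vanishes outside $Q$, and the condition on $w_i$ still holds. Let $F_i$ be the face of $G_i$ that has $x_i$ in its relative interior. Then $\operatorname{supp}F_i=\operatorname{supp}x_i$.

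By (1), no resource contains two elements of $\operatorname{supp}x$, because together they would contribute $2\varepsilon$ for small $\varepsilon$. Also by (1), each $r\in Q$ contains at least two elements of $\bigcup_i\operatorname{supp}G_i$.

Let $Q_0$ be the set of resources in $Q$ that miss $\operatorname{supp}x$. Then at least $|Q|+|Q_0|$ elements lie in $\bigcup_i(\operatorname{supp}G_i\setminus\operatorname{supp}F_i)$. By (M1) and Lemma 2,
$$\sum_i\dim G_i\ \ge\ \sum_i\dim F_i+|Q|+|Q_0|.\tag{2}$$

*Step 3: an upper bound.* Let $I=\{i:\dim F_i=0\}$, and let $I'$ consist of those $i\in I$ for which $w_i$ is an endpoint of $W$. Treat $w_i$ for $i\notin I'$ and $p_r$ for $r\in Q$ as $n-|I'|+|Q|$ unknowns.

For each $i$, choose affinely independent vertices $S^0,\dots,S^{\dim G_i}$ of $G_i$. Their payoffs are equal. This gives $\dim G_i$ equations that are affine in the unknowns, with right-hand sides $c(S^0)-c(S^t)$. For each $i\in I\setminus I'$ we have the further equation $h_i(p,x_i)=-d_i$. It is also affine in the unknowns, since $x_i$ is a fixed 0/1 vector.

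The left-hand sides do not involve $(c,d)$, and the right-hand sides are linearly independent linear forms in $(c,d)$. So if such a system has more equations than unknowns, the pairs $(c,d)$ for which it is solvable lie in a proper affine subspace. Only finitely many systems of this form exist, and these are the subspaces that we avoid. Therefore
$$\sum_i\dim G_i+|I|\ \le\ n+|Q|.\tag{3}$$

Combining (2) and (3) gives
$$\sum_i\max\{\dim F_i,1\}+|Q_0|\le n.$$
Thus $Q_0=\emptyset$, and each $F_i$ is a vertex or an edge of $G_i$. Taking $S_i,T_i$ to be its ends proves the lemma for the perturbed market.

*Step 4: removing the perturbation.* Let $(c,d)\to0$ outside the excluded subspaces. Pass to a subsequence on which all $S_i,T_i$ are constant and $(x,w,p)$ converges. The sets remain demanded in the limit. A price or a value of $h_i$ that is nonzero in the limit has the same sign late in the sequence. So both conclusions persist. ∎

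### 3.3 Implementing Arbitrary Marginals

Let $P_1,\dots,P_n\subseteq\mathbb R^M$ be swap polytopes. Fix points $x_i\in P_i$ with $\sum_ix_{ig}\le1$ for all $g$, and vectors $a_i\in\mathbb R^M$.

Call $y=(y_1,\dots,y_n)$ *admissible* if there are neighbouring vertices $S_i,T_i$ of $P_i$ and sets $Z_i$ with $|Z_i|\le1$ such that:

- $y_i\in\operatorname{conv}\{S_i,T_i\}$ and $a_i\cdot y_i=a_i\cdot x_i$ for every $i$;
- the sets $(S_i\cup T_i)\setminus Z_i$ are pairwise disjoint.

**Theorem 2.** The point $x$ is a convex combination of admissible points.

To read this as a statement about lotteries, take $P_i=\operatorname{conv}\mathcal F_i$ and $a_{ig}=v_i(g)$. Draw an admissible $y$ from the combination, and then draw $B_i\in\{S_i,T_i\}$ with mean $y_i$. The result is a random near-allocation with marginals exactly $x$. In every outcome, $|v_i(B_i)-\mathbb E\,v_i(B_i)|\le\max_g v_i(g)$ for all $i$.

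*Proof.* The admissible points form a finite union of polytopes, so their convex hull is compact. By separation, it suffices to find, for each $\ell\in\mathbb R^{N\times M}$, an admissible $y$ with $\ell\cdot y\ge\ell\cdot x$.

*The market.* Fix $L>0$. The set $E_i$ contains three copies of each good: a *real*, a *borrowed* and a *fined* copy. A member of $\mathcal S_i$ is obtained from a vertex of $P_i$ by choosing one copy of each of its goods. Let $\pi$ be the linear map that adds up the three copies of each good.

For each good $g$, the $n$ real copies of $g$ form a resource, whose price we call $q_g$. For each agent $i$, her $m$ borrowed copies form a resource, whose price we call $\lambda_i$. Fined copies belong to no resource.

Take $W=[-L,L]$. The weight $w_i$ multiplies $a_i\cdot\pi(S)$, and
$$f_i(S)=\ell_i\cdot\pi(S)-L\cdot\#\{\text{fined copies in }S\},\qquad h_i(p,\hat y_i)=a_i\cdot x_i-a_i\cdot\pi(\hat y_i).$$

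Assumption (M2) holds with $K=L+1$, because any copy can be replaced by the fined copy of the same good.

All payoffs are linear, so for (M1) it suffices that $\operatorname{conv}\mathcal S_i$ is a swap polytope. Consider a linear objective whose maximizers form an edge, and give each good the value of its best copy. The maximizers arise from the optimal vertices of $P_i$ by choosing best copies, and there are exactly two of them. Either one vertex of $P_i$ is optimal and one of its goods has two best copies, or an edge of $P_i$ is optimal and all best copies of its goods are unique. In both cases the two maximizers are neighbours.

Lemma 4 now gives prices, weights, neighbouring demanded sets $\hat S_i,\hat T_i$, and points $\hat y_i\in\operatorname{conv}\{\hat S_i,\hat T_i\}$. Let $U_i$ be the set of goods whose real copy lies in $\hat S_i\cup\hat T_i$. The sets $U_i$ are disjoint and cover all goods of positive price, so
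$$\sum_iq(U_i)=q(M)\ge\sum_iq\cdot x_i.\tag{4}$$
Moreover, $\hat S_i\cup\hat T_i$ contains at most one borrowed copy, and exactly one if $\lambda_i>0$.

*Each of $\hat S_i$ and $\hat T_i$ costs at least $q(U_i)$.* By symmetry, consider $\hat S_i$. The claim is clear if $\hat S_i$ contains the real copies of all goods in $U_i$. Otherwise it misses exactly one of them, say that of $g$, and this copy is the only element of $\hat T_i\setminus\hat S_i$.

Since $\hat T_i$ is demanded, replacing this copy by the borrowed one does not help, so $q_g\le\lambda_i$. If $\lambda_i=0$, we are done. If $\lambda_i>0$, then $\hat S_i\cup\hat T_i$ contains a borrowed copy. That copy is not in $\hat T_i\setminus\hat S_i$, so it lies in $\hat S_i$ and contributes $\lambda_i\ge q_g$. This proves the claim.

*Comparison with $x$.* Put $y_i=\pi(\hat y_i)$, and let $\varphi_i$ be the total mass of fined copies in $\hat y_i$. The point $x_i$, bought entirely in real copies, lies in $\operatorname{conv}\mathcal S_i$. Its payoff is at most that of $\hat y_i$. With the claim, this gives
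$$\ell_i\cdot y_i+w_i\,a_i\cdot y_i-L\varphi_i-q(U_i)\ \ge\ \ell_i\cdot x_i+w_i\,a_i\cdot x_i-q\cdot x_i .$$
By Lemma 4(2), we have $w_i(a_i\cdot x_i-a_i\cdot y_i)=L\,|a_i\cdot x_i-a_i\cdot y_i|$. Summing over $i$ and using (4),
$$\ell\cdot y-\ell\cdot x\ \ge\ L\sum_i\big(\varphi_i+|a_i\cdot x_i-a_i\cdot y_i|\big).\tag{5}$$

The left side of (5) is bounded independently of $L$. Let $L\to\infty$ along a sequence on which all $\hat S_i,\hat T_i$ are constant and $\hat y$ converges. In the limit, $\ell\cdot y\ge\ell\cdot x$, and $\varphi_i=0$ and $a_i\cdot y_i=a_i\cdot x_i$ for all $i$.

If one of $\hat S_i,\hat T_i$ contains a fined copy, its coefficient in $\hat y_i$ is now zero, and we replace it by the other set. Put $S_i=\pi(\hat S_i)$ and $T_i=\pi(\hat T_i)$, which are neighbours. Let $Z_i$ consist of the good whose borrowed copy lies in $\hat S_i\cup\hat T_i$, if there is one. Then $(S_i\cup T_i)\setminus Z_i\subseteq U_i$, so $y$ is admissible. ∎

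### 3.4 Envy-Freeness and Pareto Optimality Up to One Good

We now state the main theorem.

**Theorem 3.** For nonnegative additive valuations and any matroids $\mathcal F_1,\dots,\mathcal F_n$, there is an ex-ante envy-free and PO lottery whose expected utilities $u_1,\dots,u_n$ have the following properties.

**(a)** There are an allocation $A$ and sets $Y_i,Z_i$ of size at most one such that $A_i\cup Z_i\in\mathcal F_i$ and
$$v_i(A_i\cup Z_i)\ \ge\ u_i\ \ge\ v_i\big((A_j\cup Z_j)\setminus Y_j\big)\qquad\text{for all }i,j.$$
Thus $A$ is $\mathrm{EF}^1_1$, and $(A_i\cup Z_i)_{i\in N}$ is an EF1 near-allocation that is at least as good as the lottery for every agent.

**(b)** There is an ex-ante envy-free random near-allocation $B$ with the same marginals and expected utilities as the lottery. In each of its outcomes, there are sets $Y_i$ of size at most one with
$$v_i(B_i\cup Y_i)\ \ge\ u_i\ \ge\ v_i(B_j\setminus Y_j)\qquad\text{for all }i,j.$$
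Thus every outcome is $\mathrm{EF}^1_1$.

**(c)** We have $u_i\ge\mu_i$ for all $i$, and $\prod_iu_i\ge e^{-n/e}\,\mathrm{NSW}^*$.

The lottery is a pseudo-market equilibrium [19,22]. Part (c) records known properties of such equilibria, with the Nash bound following [18]. The new statements are (a) and (b).

Let $V=\max_iv_i(M)$. Let $\gamma$ be the smallest positive difference between two values taken by the same $v_i$, or 1 if there is none. Choose $0<w^-<w^+$ with $w^-V<1$ and $w^+\gamma>n$. Put $W=[w^-,w^+]$ and $K=w^+V+1$.

For $p\in\mathbb R^M_{\ge0}$ and $w_i\in W$, let $s_i\ge0$ be the maximum of $w_iv_i(S)-p(S)$ over $S\in\mathcal F_i$. Let $D_i$ be the convex hull of the maximizers, which we again call demanded. By Lemma 1(1), $D_i$ is a swap polytope. Passing to a best feasible subset shows that
$$w_iv_i(T)\le s_i+p(T)\quad\text{for all }T\subseteq M,\text{ with equality if }T\text{ is demanded}.\tag{6}$$
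Since $s_i\ge0$, a demanded set costs at most $w_iV$. So no good of price $K$ is demanded, and at weight $w^-$ every demanded set costs less than 1.

For completeness we prove the form of equilibrium that we need.

**Lemma 5.** There are $p\ge0$, $w\in W^n$ and $x_i\in D_i$ such that:

1. $\sum_ix_{ig}\le1$ for all $g$, with equality if $p_g>0$;
2. $p\cdot x_i\le1$ for all $i$, and if $p\cdot x_i<1$, then every set demanded by $i$ has value $v_i(M)$.

*Proof.* Apply Kakutani's theorem to the conditions
$$x_i\in D_i,\qquad w_i\in\arg\max_{t\in W}t\,(1-p\cdot x_i),\qquad p_g\in\arg\max_{t\in[0,K]}t\Big(\sum_ix_{ig}-1\Big).$$
An over-demanded good would have price $K$, and an agent who overspends would have weight $w^-$. Both are impossible. This gives part 1 and $p\cdot x_i\le1$, and hence $p(M)=\sum_ip\cdot x_i\le n$.

If $p\cdot x_i<1$, then $w_i=w^+$. A set of value below $v_i(M)$ is then not demanded, because switching to a most valuable feasible set gains at least $w^+\gamma-n>0$. ∎

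*Proof of Theorem 3.* Take $p,w,x$ from Lemma 5, and put $u_i=(s_i+p\cdot x_i)/w_i$. By (6), any random demanded bundle with mean $x_i$ has expected value $u_i$. Moreover,
$$\mathbb E\,v_i(T)\le u_i\quad\text{for every random set }T\text{ with }\mathbb E\,p(T)\le1.\tag{7}$$
Indeed, this follows from (6) if $p\cdot x_i=1$, and otherwise $u_i=v_i(M)$.

By Lemma 1(2) with $P_i=D_i$, some lottery over demanded bundles has marginals $x$. Its expected utilities are $u_i$, and it is ex-ante envy-free by (7). Every allocation $O$ satisfies
$$\sum_iw_iv_i(O_i)\le\sum_is_i+p(M)=\sum_iw_iu_i .$$
All weights are positive, so the lottery is PO.

Apply Theorem 2 with $P_i=D_i$ and $a_i=p$. For an admissible $y$, name the two vertices of agent $i$ as $B_i^-$ and $B_i^+$, so that
$$p(B_i^-)\le p\cdot x_i\le p(B_i^+).$$
Let $Y_i=B_i^+\setminus B_i^-$, which has at most one element. The upper inequality and (6) give $v_i(B_i^+)\ge u_i$. The lower inequality gives $p(B_j^-)\le 1$, so (7) applies to $B_j^-$. Together,
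$$v_i(B_i^+)\ \ge\ u_i\ \ge\ v_i(B_j^-)\qquad\text{for all }i,j.\tag{8}$$

For (a), fix one admissible $y$, with its sets $Z_i$. Replace $Z_i$ by $Z_i\cap B_i^+$, and put $A_i=B_i^+\setminus Z_i$. These bundles are feasible and disjoint. Since $B_j^+\setminus Y_j\subseteq B_j^-$, the claim follows from (8).

For (b), draw $y$ from the convex combination given by Theorem 2, and then draw $B_i\in\{B_i^-,B_i^+\}$ with mean $y_i$. Every outcome is a near-allocation of demanded bundles, and the marginals are $x$. So the expected utilities are $u_i$, and (7) gives ex-ante envy-freeness. In every outcome, $B_i\cup Y_i\supseteq B_i^+$ and $B_j\setminus Y_j\subseteq B_j^-$. Now apply (8).

For (c), a uniformly random part of a partition of $M$ into $n$ sets has expected price $p(M)/n\le1$. So (7) gives $u_i\ge\mu_i$.

Next, every set $T$ satisfies $v_i(T)\le u_i\max\{1,p(T)\}$. This is clear if $u_i=v_i(M)$. Otherwise $w_iu_i=s_i+1$, and it follows from (6) and $s_i\ge0$. Since $\max\{1,t\}\le e^{t/e}$ for $t\ge0$, every allocation $O$ satisfies
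$$\prod_iv_i(O_i)\le e^{p(M)/e}\prod_iu_i\le e^{n/e}\prod_iu_i.\qquad∎$$

**Corollary 1.** Let $\delta\in[0,1]$, and suppose that $v_i(\{g\})\le\delta\mu_i$ for all $i$ and $g$. Then some allocation is $(1-\delta)$-EF1 and gives every agent at least $1-\delta$ times her expected utility in an ex-ante envy-free, PO lottery.

*Proof.* By (a), (c) and subadditivity, $v_i(A_i)\ge u_i-\delta\mu_i\ge(1-\delta)u_i\ge(1-\delta)v_i(A_j\setminus Y_j)$. ∎

In the tight example of [31], $\delta$ tends to zero while the ratio of Max-NSW tends to $1/2$. Corollary 1 gives a ratio tending to 1 on the same instances.

### 3.5 Exact EF1

Applying Lemma 4 directly to the goods gives exact EF1 with no borrowing.

**Theorem 4.** For nonnegative additive valuations and any matroids, there are an EF1 allocation $A$ and sets $H_1,\dots,H_n$ of unallocated goods, each of size at most one, such that:

1. $A$ is fPO in the instance with goods $M\setminus\bigcup_iH_i$;
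2. no lottery over allocations of $M$ dominates the vector $\big(v_i(A_i)+v_i(H_i)\big)_{i\in N}$.

*Proof.* Let $E_i$ be a copy of $M$, and let the $n$ copies of each good form a resource. Take $\mathcal S_i=\mathcal F_i$, $f_i=0$, $a_i=v_i$ and $h_i=1-p\cdot x_i$, with $W$ and $K$ as in Section 3.4. Assumption (M1) follows from Lemma 1(1). Assumption (M2) holds because a set containing a good of price $K$ has payoff at most $-1$.

Apply Lemma 4, and name the two sets of agent $i$ so that $p(B_i^-)\le p\cdot x_i\le p(B_i^+)$. As before, $p\cdot x_i\le1$, since otherwise $w_i=w^-$. Put
$$A_i=B_i^+,\qquad H_i=B_i^-\setminus B_i^+,\qquad H=\bigcup_iH_i.$$
The sets $A_i\cup H_i$ are pairwise disjoint and cover all goods of positive price.

Let $T$ be any set with $p(T)\le1$. By (6),
$$w_i\big(v_i(T)-v_i(A_i)\big)\le p(T)-p(A_i)\le1-p\cdot x_i .$$
If $p\cdot x_i=1$, this gives $v_i(T)\le v_i(A_i)$. Otherwise $w_i=w^+>1/\gamma$, so $v_i(T)-v_i(A_i)<\gamma$, and again $v_i(T)\le v_i(A_i)$. Removing at most one good from $A_j$ leaves a subset of $B_j^-$, whose price is at most 1. Hence $A$ is EF1.

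We have $p(M\setminus H)=\sum_ip(A_i)$. So (6) gives, for every allocation $O$ of $M\setminus H$,
$$\sum_iw_iv_i(O_i)\le\sum_is_i+p(M\setminus H)=\sum_iw_iv_i(A_i).$$
This proves part 1.

For allocations of $M$, the bound increases by $\sum_ip(H_i)$. Since $B_i^-$ is demanded and $v_i$ is subadditive,
$$p(H_i)\le w_i\big(v_i(B_i^-)-v_i(B_i^-\setminus H_i)\big)\le w_iv_i(H_i).$$
This proves part 2. ∎

Theorem 4 has the stronger fairness guarantee, and Theorem 3 the stronger efficiency guarantee. In Theorem 4, a single agent might still gain from all the goods that were set aside.

By Lemma 3, the sets $H_i$ cannot always be empty. The same holds for the sets $Z_i$ in Theorem 3(a), and the near-allocations in Theorem 3(b) cannot be replaced by allocations.

## 4 Beyond Matroid Constraints

### 4.1 Gross Substitutes Valuations

A valuation $v:2^M\to\mathbb R_{\ge0}$ satisfies *gross substitutes* if, whenever $S$ is demanded and some prices rise, some newly demanded set contains all goods of $S$ whose prices did not change. The valuations of Section 3 are of this type.

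**Theorem 5.** Theorems 3 and 4 and Corollary 1 hold when all bundles are feasible and each $v_i$ is a monotone gross substitutes valuation with $v_i(\emptyset)=0$.

*Proof.* Besides monotonicity and $v_i(\emptyset)=0$, Sections 3.4 and 3.5 use two properties of the valuations. One is subadditivity, which holds because gross substitutes valuations are submodular [20]. The other is that, for $w>0$ and $c\in\mathbb R^M$, the convex hull of the maximizers of $wv_i(S)+c(S)$ is a swap polytope. This holds because gross substitutes valuations are M$^\natural$-concave [17], so these maximizers form a generalized matroid [16]. Lemmas 1(2) and 4 and Theorem 2 were stated for arbitrary swap polytopes. The proofs therefore apply unchanged. ∎

### 4.2 Extendible System Constraints

An independence system $\mathcal F$ is *3-extendible* if, whenever $C\subseteq D\in\mathcal F$, $g\notin C$ and $C\cup\{g\}\in\mathcal F$, one can add $g$ to $D$ after deleting at most three elements of $D\setminus C$. Max-NSW retains a constant ratio under all independence systems [31]. Additive guarantees behave differently.

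**Lemma 6.** There are $\theta>0$ and, for infinitely many $k$, instances with $2k$ goods, a common 3-extendible system, and two identical additive agents with values in $\{1,2\}$, with the following property. In every allocation, either one agent envies the other by at least $k/2$, or the total utility is at least $\theta k$ below that of every PO lottery.

*Proof.* There are $\eta>0$ and arbitrarily large 3-regular bipartite graphs, with sides $X,Y$ of size $k$, in which every set $S$ of at most $k$ vertices is adjacent to at least $\eta|S|$ vertices outside $S$ [21]. The goods are the vertices, and feasible bundles are the stable sets. This system is 3-extendible. Goods in $X$ are worth 2, and goods in $Y$ are worth 1.

The graph has a perfect matching, so no feasible bundle is worth more than $2k$. The allocations $(X,Y)$ and $(Y,X)$ have utilities $(2k,k)$ and $(k,2k)$. As in Lemma 3, every PO lottery therefore has total utility $3k$.

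Let $A$ be an allocation that leaves a set $Z$ unallocated, and put
$$S=(A_1\cap Y)\cup(A_2\cap X),\qquad S'=(A_1\cap X)\cup(A_2\cap Y).$$
No edge joins $S$ to $S'$. After possibly exchanging the agents, $|S|\le k$, and so $|S|\le|Z|/\eta$. Hence
$$v(A_1)-v(A_2)\ \ge\ 2(k-|S|-|Z|)-(k+2|S|)\ \ge\ k-(4/\eta+2)|Z|.$$
Let $\theta=1/(8/\eta+4)$. If $|Z|\le\theta k$, the envy is at least $k/2$. Otherwise the total utility is below $3k-\theta k$. ∎

So Theorem 3(a) fails for 3-extendible systems, even if one good is replaced by $o(m)$ goods.

## 5 Conclusions and Future Directions

For additive valuations under matroid constraints, and more generally for gross substitutes valuations, envy-freeness and Pareto optimality can be reconciled with an error of one good per agent. This error does not depend on the number of agents, the number of goods or the matroids. It cannot be zero when efficiency is measured against lotteries. Insisting on exact PO makes every constant EF1 ratio NP-hard to attain.

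Two questions remain open. First, our proofs use Kakutani's theorem, and we do not know whether the outcomes in Theorems 3 and 4 can be computed in polynomial time. Second, we do not know whether one allocation can be exactly EF1 and also keep every agent within a constant number of goods of a PO lottery.

## References

1. R. Aharoni, E. Berger, D. Kotlar, R. Ziv. Fair representation in the intersection of two matroids. arXiv:1612.07652.
2. M. Alishahi, F. Meunier. Fair splitting of colored paths. *Electron. J. Combin.* 24, 2017.
3. H. Aziz, R. Freeman, N. Shah, R. Vaish. Best of both worlds: ex ante and ex post fairness in resource allocation. *Oper. Res.* 72, 2024.
4. S. Barman, S. K. Krishnamurthy. On the proximity of markets with integral equilibria. AAAI 2019.
5. S. Barman, M. Suzuki. Compatibility of fairness and Nash welfare under subadditive valuations. arXiv:2407.12461.
6. K. Bérczi, S. Liu, V. Reis, J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.
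7. A. Biswas, S. Barman. Fair division under cardinality constraints. IJCAI 2018.
8. E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *J. Polit. Econ.* 119, 2011.
9. E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: theory and applications. *Amer. Econ. Rev.* 103, 2013.
10. I. Caragiannis, D. Kurokawa, H. Moulin, A. Procaccia, N. Shah, J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Trans. Econ. Comput.* 7, 2019.
11. C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA 2011.
12. B. Cookson, S. Ebadian, N. Shah. Constrained fair and efficient allocations. arXiv:2411.00133.
13. B. Cookson, N. Shah. Constrained fair allocations via partition matroid reductions. arXiv:2608.31121.
14. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
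15. A. Frank, É. Tardos. Generalized polymatroids and submodular flows. *Math. Program.* 42, 1988.
16. S. Fujishige. *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.
17. S. Fujishige, Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Math. Oper. Res.* 28, 2003.
18. J. Garg, Y. Tao, L. A. Végh. Approximating competitive equilibrium by Nash welfare. SODA 2025.
19. F. Gul, W. Pesendorfer, M. Zhang. Efficient allocation of indivisible goods in pseudomarkets with constraints. *J. Polit. Econ.* 132, 2024.
20. F. Gul, E. Stacchetti. Walrasian equilibrium with gross substitutes. *J. Econ. Theory* 87, 1999.
21. A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. Math.* 182, 2015.
22. A. Hylland, R. Zeckhauser. The efficient allocation of individuals to positions. *J. Polit. Econ.* 87, 1979.
23. A. Igarashi, F. Meunier. Fair and efficient allocation of indivisible items under category constraints. arXiv:2503.20260.
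24. S. Mackenzie, M. Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811.
25. T. Nguyen, R. Vohra. (Near-)substitute preferences and equilibria with indivisibilities. *J. Polit. Econ.* 132, 2024.
26. A. Schrijver. *Combinatorial Optimization*, Chapters 40–41. Springer, 2003.
27. D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62, 1993.
28. H. Shoshan, N. Hazon, E. Segal-Halevi. Efficient nearly-fair division with capacity constraints. AAMAS 2023.
29. W. Suksompong. Constraints in fair division. *SIGecom Exchanges* 19, 2021.
30. C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.
31. Y. Wang, X. Chen, Q. Nong. The fairness of maximum Nash social welfare under matroid constraints and beyond. WINE 2024; arXiv:2411.01462.
32. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. Preprint, arXiv:2612.47190.
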